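\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\hG}{\hat{G}}
\newcommand{\ja}{\mathcal{J}^1}
\newcommand{\jb}{\mathcal{J}^0}
\newcommand{\jaa}{\mathcal{J}^{11}}
\newcommand{\jab}{\mathcal{J}^{10}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\hu}{\hat{u}}
\newcommand{\rt}{r_T}
\newcommand{\rti}{r_T^{-1}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\otheta}{\theta^{\circ}}
\newcommand{\sfp}{{\sf p}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Oracle properties of penalized least squares approximation
by a single comparison}
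\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Suzuki and Yoshida on least squares
approximation with an $L^q$ penalty $(0<q\le1)$. The estimator is compared with
the nearest point of a small ball in the true model. This gives one
deterministic inequality, from which the rate of convergence, selection
consistency, asymptotic normality, moment bounds and a polynomial bound on the
selection error all follow. No derivative is taken. We also show that the last
bound is false for adaptive weights with a negative exponent, and we correct it
in that case.
\end{abstract}

\section{Introduction}
The LASSO (Tibshirani 1996 \cite{tib}) estimates a regression parameter and
selects variables by adding an $L^1$ penalty to the sum of squares. The Bridge
(Frank and Friedman 1993 \cite{ff}) uses an $L^q$ penalty instead, and the
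adaptive LASSO (Zou 2006 \cite{zou}) gives each coordinate a weight computed
from an initial estimator $\ttheta$. Following Fan and Li (2001 \cite{fl}), one
asks such a method for the oracle properties:
\begin{itemize}
\item the null coordinates are estimated by exactly $0$, with probability
tending to one;
\item the other coordinates have the limit law that would be obtained if the
true model were known.
\end{itemize}

Wang and Leng (2007 \cite{wl}) treated a general loss function by replacing it
with a quadratic form centered at $\ttheta$, the least squares approximation
(LSA). Suzuki and Yoshida (2018 \cite{sy}) combined the LSA with a weighted
Bridge penalty and studied the minimizer of
\[
(\theta-\ttheta)'\hG(\theta-\ttheta)+\sum_j\kappa_T^j|\theta_j|^q,
\qquad 0<q\le1.
\]
Their main result, Theorems 1--4 of \cite{sy}, consists of the rate of
convergence, the oracle properties, and bounds on the moments and on the
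probability of a selection error.\footnote{All references to \cite{sy} are to
the arXiv version of November 2018.} The proof has four stages. Comparison with
the true value gives the rate. The stationarity equations in the null
coordinates then give sparsity. Next, the stationarity equations in the other
coordinates are solved for the limit law. Finally, the factors in the second
stage are estimated by H\"older's inequality.

The oracle properties were extended to mixed rates by De Gregorio and Iafrate
(2020 \cite{di}), and to the Elastic-Net by De Gregorio et al.\ (2024
\cite{dfii}). For penalized quasi likelihoods, Kinoshita and Yoshida (2019
\cite{ky}) obtain the rate from a large deviation inequality, sparsity by
deleting the null coordinates of the estimator, and the limit law from the
convergence of a random field.

In this article, one comparison replaces the successive stages. Let $D$ be a
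small ball inside the true model, centered at the unpenalized estimator for
that model. We compare the penalized estimator with the nearest point of $D$ and
find that it belongs to $D$. The points of $D$ have the correct support and are
close to an explicit linear function of $\ttheta$, so both oracle properties
follow at once. The radius of $D$ is chosen to make the penalty on the nonzero
coordinates cancel against a cross term of the quadratic form. For this reason
we need neither a preliminary consistency theorem nor stationarity equations.

Comparison with a nearest point is the classical device of exact penalization
(Clarke 1983 \cite[Proposition 2.4.3]{cl}). Trapping a minimizer in a ball is
also familiar (\cite{fl}), as is relating a concave penalized estimator to the
oracle estimator (Zhang and Zhang 2012 \cite{zz}). The elementary inequality
(\ref{scalar}) is taken from \cite{sy}. Our contribution is the choice of $D$
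and the resulting cancellation. No result of these works is assumed.

Section 2 defines the estimator and Section 3 states the theorems. They contain
all of Theorems 1--4 of \cite{sy}, except for the selection bound of Theorem 4
when the weights have a negative exponent. That assertion is false; Section 4
gives a counterexample and a corrected statement. The proofs are in Section 5.

\section{Definition of the penalized LSA estimator}
Let the parameter space $\Theta$ be $\bbR^{\sfp}$ or a bounded subset of it, and
let the true value $\theta^*$ be an interior point. On a probability space
$(\Omega,\mathcal F,P)$ we are given, for each $T$, an initial estimator
$\ttheta\in\bbR^{\sfp}$, an almost surely positive definite symmetric random
matrix $\hG$, and random weights $\kappa_T^j\in[0,\infty]$. We use the
convention $\infty\cdot0=0$. Write $|x|$ for the Euclidean norm, and put
\[
\langle x,y\rangle=x'\hG y,\qquad \|x\|=\langle x,x\rangle^{1/2}.
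\]
Fix $q\in(0,1]$. A penalized LSA estimator $\htheta$ is any measurable
minimizer over $\Theta$ of
\[
Q_T(\theta)=\|\theta-\ttheta\|^2+\sum_{j=1}^{\sfp}\kappa_T^j|\theta_j|^q.
\]

\section{Results for the penalized LSA estimator}
Order the coordinates so that $\theta_j^*\ne0$ exactly for
$j\in\ja=\{1,\dots,\sfp^0\}$, and let $\jb$ be the set of the remaining indices.
The corresponding parts of a vector $v$ are $v_{\ja}$ and $v_{\jb}$. The
$\ja\times\ja$ and $\ja\times\jb$ blocks of a matrix $M$ are $M_{\jaa}$ and
$M_{\jab}$. For positive numbers $\rt\to0$, set
\[
\tu=\rti(\ttheta-\theta^*),\quad \hu=\rti(\htheta-\theta^*),\quad
a_T=\max_{j\in\ja}\kappa_T^j,\quad b_T=\min_{j\in\jb}\kappa_T^j,
\]
where $\max\emptyset=0$ and $\min\emptyset=\infty$. The assumptions and theorems
are numbered as in \cite{sy}.

\begin{assumption}\label{aG}
$\hG\to^pG$, where the random matrix $G$ is symmetric and positive definite.
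\end{assumption}
\begin{assumption}\label{aO}
$\tu=O_p(1)$.
\end{assumption}
\begin{assumption}\label{aN}
For some $\sigma$-field $\mathcal G\subset\mathcal F$, we have the
$\mathcal G$-stable convergence $\tu\to^{d_s}\Gamma^{-1/2}\zeta$. Here $\Gamma$
is a $\mathcal G$-measurable positive definite symmetric matrix, and $\zeta$ is
a standard Gaussian vector on an extension of $\Omega$, independent of
$\mathcal G$.
\end{assumption}

\begin{theorem}[$\rti$-consistency]\label{t1}
Suppose that Assumptions \ref{aG} and \ref{aO} hold and that $a_T=O_p(\rt)$.
Then $\hu=O_p(1)$.
\end{theorem}

\begin{theorem}[Selection consistency]\label{t2}
In the situation of Theorem \ref{t1}, suppose that
$\rt^{-(2-q)}b_T\to^p\infty$. Then $P[\htheta_{\jb}=0]\to1$.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{t3}
In the situation of Theorem \ref{t2}, suppose that $a_T=o_p(\rt)$. Then
\[
\hu_{\ja}-\mathfrak G\tu\to^p0,\qquad\text{where }
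\mathfrak G=\begin{bmatrix}I_{\sfp^0}&(G_{\jaa})^{-1}G_{\jab}\end{bmatrix}.
\]
If Assumption \ref{aN} also holds and $G=\Gamma$, then
$\hu_{\ja}\to^{d_s}\mathfrak G\Gamma^{-1/2}\zeta$, and the limit has the mixed
normal law ${\rm MN}_{\sfp^0}(0,(\Gamma_{\jaa})^{-1})$.
\end{theorem}

The last theorem concerns the adaptive weights
$\kappa_T^j=\alpha_T|\ttheta_j|^{-\gamma}$, where $\gamma>q-1$ and the
$\alpha_T$ are positive numbers. We require that, for some
$\epsilon\in(q-1,\gamma)$,
\begin{equation}\label{tuning}
\rt^{1+\gamma-\epsilon}\alpha_T^{-1}\quad\text{and}\quad\rti\alpha_T
\quad\text{are bounded in }T.
\end{equation}

\begin{definition}
A family $\{X_T\}_T$ is called $L^{\infty-}$-bounded when it is bounded in $L^p$
for every finite $p\ge1$.
\end{definition}
\begin{assumption}\label{aL}
Each of $\hG$, $\hG^{-1}$ and $\tu$ forms an $L^{\infty-}$-bounded family.
\end{assumption}

\begin{theorem}[Moments and selection error]\label{t4}
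Take the adaptive weights, and suppose that (\ref{tuning}) and Assumption
\ref{aL} hold. Then $\{\hu\}_T$ is $L^{\infty-}$-bounded. If $\gamma\ge0$, then
each $L>0$ admits a constant $C_L$ with
\begin{equation}\label{rate}
P[\htheta_{\jb}\ne0]\le C_L\rt^{2L}\qquad\text{for every }T.
\end{equation}
\end{theorem}

\begin{remark}
The proofs of Theorems \ref{t2} and \ref{t4} bound the probability of the larger
event $\{\sgn\htheta\ne\sgn\theta^*\}$, with signs taken coordinatewise.
Assumption \ref{aG}, which appears in Theorem 4 of \cite{sy}, is not needed
there.
\end{remark}

\begin{remark}
In \cite{sy}, the moments of $\hu$ are deduced from a bound containing
$\rti a_T$. This step needs a further argument when $\gamma>0$, because
$E[|\ttheta_j|^{-p\gamma}]=\infty$ for a Gaussian $\ttheta_j$ and $p\gamma\ge1$.
The moment bounds in \cite[Theorem 2]{dfii} and \cite[Proposition 1]{ky} assume
that the rescaled weights on $\ja$ have bounded moments or are bounded. Our
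proof uses no moments of the weights.
\end{remark}

\section{Weights with a negative exponent}
Theorem 4 of \cite{sy} asserts (\ref{rate}) also for $q-1<\gamma<0$. In this
range a small value of $\ttheta_j$ produces a small weight, and the assertion
fails for every admissible $(q,\gamma,\epsilon)$. Put
\[
\sigma=1-q+\epsilon>0.
\]

\begin{example}\label{ex}
Let $q-1<\epsilon<\gamma<0$, $\Theta=\bbR^2$, $\theta^*=0$ and $\rt=T^{-1/2}$ for
$T\ge1$. Take
\[
\hG=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad
\ttheta=\rt Z,\quad Z\sim N_2(0,\hG^{-1}),\qquad
\alpha_T=\rt^{1+\gamma-\epsilon}.
\]
Then (\ref{tuning}) and Assumptions \ref{aG}--\ref{aL} hold, with $\mathcal G$
trivial. We have
\[
\rt^{-2}\bigl\{Q_T([0,\rt]')-Q_T(0)\bigr\}
=1-2(Z_1+Z_2)+\rt^{-\sigma}|Z_2|^{|\gamma|}.
\]
This is negative when $Z_1>1$ and $0\le Z_2\le\rt^{\sigma/|\gamma|}$, and then
$0$ is not a minimizer. Hence $P[\htheta_{\jb}\ne0]\ge c\,\rt^{\sigma/|\gamma|}$
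for some $c>0$, which contradicts (\ref{rate}) for $2L>\sigma/|\gamma|$. For an
example with $\theta^*\ne0$, add a third coordinate as a separate diagonal block.
\end{example}

The following statement takes the place of (\ref{rate}).

\begin{proposition}\label{neg}
Under the hypotheses of Theorem \ref{t4}, let $q-1<\gamma<0$.
\begin{enumerate}
\item[(a)] For $L>0$ and $0<\beta<\sigma/|\gamma|$, there is a constant
$C_{L,\beta}$ such that, for every $T$,
\[
P[\htheta_{\jb}\ne0]\le C_{L,\beta}\,\rt^{2L}
+P\Bigl[\min_{j\in\jb}|\tu_j|<\rt^{\beta}\Bigr].
\]
\item[(b)] If $\hG$ is diagonal, then (\ref{rate}) holds.
\end{enumerate}
\end{proposition}

If the $\tu_j$ have uniformly bounded densities, (a) gives the order
$\rt^\beta$ for every $\beta<\sigma/|\gamma|$. By Example \ref{ex}, the
threshold $\sigma/|\gamma|$ cannot be raised. Part (b) covers $\hG=I_{\sfp}$,
which is the case used for the P-O estimator in Section 4 of \cite{sy}.

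\section{Proofs}
Fix $\delta>0$ such that $\Theta$ contains $\{\theta;|\theta-\theta^*|\le\delta\}$
and $|\theta_j^*|\ge2\delta$ for $j\in\ja$. Let $m\ge1$ be the square root of the
largest among the eigenvalues of $\hG$ and $\hG^{-1}$, so that $|x|\le m\|x\|$
and $\|x\|\le m|x|$. Orthogonality and nearest points always refer to
$\langle\cdot,\cdot\rangle$.

Let $\otheta$ be the orthogonal projection of $\ttheta$ onto the true model
$V=\{\theta\in\bbR^{\sfp};\theta_{\jb}=0\}$, and define
\[
\rho=\tfrac12\sfp\,\delta^{q-1}m\,a_T,\qquad
D=\{v\in V;\|v-\otheta\|\le\rho\},\qquad
R=m\bigl(\|\ttheta-\theta^*\|+\rho\bigr).
\]
Since $\theta^*\in V$, we have $\|\otheta-\theta^*\|\le\|\ttheta-\theta^*\|$.
Thus $|v-\theta^*|\le R$ for all $v\in D$. If $R\le\delta$, it follows that every
$v\in D$ lies in $\Theta$, has the same signs as $\theta^*$, and satisfies
$|v_j|\ge\delta$ for $j\in\ja$ and $Q_T(v)<\infty$.

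\begin{lemma}\label{key}
If $R\le\delta$, then $|\htheta-\theta^*|\le3R$. If moreover
$b_T>(2R)^{2-q}$, then $\htheta\in D$.
\end{lemma}

\begin{proof}
Let $v$ be the point of $D$ nearest to $\htheta$, and write $\htheta-v=x+y$ with
$x\in V$ and $y\perp V$. Either $x=0$, or $v$ is on the boundary of the ball $D$
and $x$ points radially outward. In both cases
$\langle x,v-\otheta\rangle=\rho\|x\|$. Since $\ttheta-\otheta\perp V$ and
$v-\theta^*\in V$, expanding the square gives
\begin{equation}\label{quad}
\|\htheta-\ttheta\|^2-\|v-\ttheta\|^2
=\|\htheta-v\|^2+2\rho\|x\|-2\langle y,\ttheta-\theta^*\rangle.
\end{equation}
For $j\in\ja$, the inequality $s^q-1\ge-|s-1|$ $(s\ge0)$ with
$s=|\htheta_j/v_j|$ gives
\begin{equation}\label{scalar}
|\htheta_j|^q-|v_j|^q\ge-\delta^{q-1}|\htheta_j-v_j|.
\end{equation}
Put $t=|\htheta_{\jb}|$. As $\sum_{j\in\jb}|\htheta_j|^q\ge t^q$, the definition
of $\rho$ yields
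\begin{equation}\label{pen}
\sum_{j=1}^{\sfp}\kappa_T^j\bigl(|\htheta_j|^q-|v_j|^q\bigr)
\ge b_Tt^q-2\rho\bigl(\|x\|+\|y\|\bigr).
\end{equation}
Add (\ref{quad}) and (\ref{pen}). The terms $2\rho\|x\|$ cancel, and
$Q_T(\htheta)\le Q_T(v)$ leaves
\begin{equation}\label{main}
\|\htheta-v\|^2+b_Tt^q\le\frac{2R}{m}\|y\|.
\end{equation}

Now $\|y\|$ is the distance from $\htheta$ to $V$, so $\|y\|\le\|\htheta-v\|$
and $\|y\|\le mt$. With the first bound, (\ref{main}) gives
$|\htheta-v|\le m\|\htheta-v\|\le2R$. Hence $|\htheta-\theta^*|\le3R$ and
$t\le2R$. With the second bound, it gives
\[
\|\htheta-v\|^2+b_Tt^q\le2Rt\le(2R)^{2-q}t^q.
\]
If $b_T>(2R)^{2-q}$, this forces $\htheta=v$.
\end{proof}

\subsection*{Proof of Theorems \ref{t1}--\ref{t3}}
Assumption \ref{aG} gives $m=O_p(1)$, and hence $R=O_p(\rt)$. Theorem \ref{t1}
follows from the first assertion of Lemma \ref{key}. If
$\rt^{-(2-q)}b_T\to^p\infty$, the second assertion gives
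$P[\htheta\in D]\to1$, which proves Theorem \ref{t2}.

If also $a_T=o_p(\rt)$, then $m\rho=o_p(\rt)$, so $\htheta=\otheta+o_p(\rt)$.
Since $\rti(\otheta-\theta^*)$ is the projection of $\tu$ onto $V$,
\[
\rti(\otheta-\theta^*)_{\ja}
=\tu_{\ja}+(\hG_{\jaa})^{-1}\hG_{\jab}\tu_{\jb}
=\mathfrak G\tu+o_p(1).
\]
This is the first part of Theorem \ref{t3}. In the second part, $\mathfrak G$ is
$\mathcal G$-measurable, so $\mathfrak G\tu\to^{d_s}\mathfrak G\Gamma^{-1/2}\zeta$.
Writing $\mathfrak G=(\Gamma_{\jaa})^{-1}[\,I_{\sfp^0}\ \ 0\,]\,\Gamma$, we get
$\mathfrak G\Gamma^{-1}\mathfrak G'=(\Gamma_{\jaa})^{-1}$. \qed

\subsection*{Proof of Theorem \ref{t4}}
The variable $W=m^2(1+|\tu|)\ge1$ is $L^{\infty-}$-bounded. Let $k=2-q+\gamma$,
and define $\eta\in(0,1)$ by $(1-\eta)k=1+\gamma-\epsilon$. For a small constant
$c\in(0,1)$, let
\[
A_T=\{W\le c\,\rt^{-\eta}\}.
\]
Markov's inequality gives $P[A_T^c]\le C_L\rt^{2L}$ for all $L$ and $T$. Below,
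$C$ denotes constants independent of $T$, $\omega$ and $c$.

On $A_T$ we have $\rt\le1$, and so $|\ttheta-\theta^*|\le\rt W\le c$. If
$c\le\delta$, then $\delta\le|\ttheta_j|\le|\theta^*|+\delta$ for $j\in\ja$.
Therefore (\ref{tuning}) gives $a_T\le C\rt$ and
\begin{equation}\label{good}
R\le C\rt W\le Cc,\qquad (\rt W)^k\le Cc^k\alpha_T\qquad\text{on }A_T.
\end{equation}
For small $c$, Lemma \ref{key} applies and gives $|\hu|\le CW$ on $A_T$. If
$\gamma\ge0$, then $b_T\ge\alpha_T(\rt W)^{-\gamma}$, and (\ref{good}) shows that
\[
(2R)^{2-q}/b_T\le C(\rt W)^k/\alpha_T\le Cc^k<1
\]
for small $c$. Thus $\htheta\in D$ on $A_T$, which proves (\ref{rate}).

It remains to bound $\hu$ on $A_T^c$, where $\rti\le(W/c)^{1/\eta}$. Either
$\Theta$ is bounded, or $\Theta=\bbR^{\sfp}$ and
$\|\htheta-\ttheta\|^2\le Q_T(0)=\|\ttheta\|^2$. In both cases
$|\hu|\le CW(1+\rti)$. Hence
$|\hu|\le CW\{1+(W/c)^{1/\eta}\}$ on $A_T$ and on $A_T^c$, and $\{\hu\}_T$ is
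$L^{\infty-}$-bounded. \qed

\subsection*{Proof of Proposition \ref{neg}}
We keep the preceding notation. The bounds (\ref{good}) did not use the sign of
$\gamma$, so we may work on $A_T$, with $c$ so small that $3R\le\delta$. Note
that $\rt^k/\alpha_T\le C\rt^{\sigma}$ by (\ref{tuning}). In each part we show
that a selection error makes $W$ exceed a constant multiple of a negative power
of $\rt$. Markov's inequality then completes the proof.

(a) If $\htheta_{\jb}\ne0$ and $\min_{j\in\jb}|\tu_j|\ge\rt^\beta$, then Lemma
\ref{key} gives
\[
\alpha_T\rt^{(1+\beta)|\gamma|}\le b_T\le(2R)^{2-q}\le C(\rt W)^{2-q}.
\]
Thus $\rt^{-(\sigma-\beta|\gamma|)}\le CW^{2-q}$.

(b) Suppose that $\htheta_j\ne0$ for some $j\in\jb$. Since
$|\htheta-\theta^*|\le\delta$, replacing $\htheta_j$ by $0$ gives a point of
$\Theta$. Comparing the values of $Q_T$, we find
\[
\hG_{jj}\htheta_j^2+\kappa_T^j|\htheta_j|^q
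\le2\hG_{jj}|\htheta_j||\ttheta_j|.
\]
Hence $0<|\htheta_j|\le2|\ttheta_j|$ and
$\kappa_T^j\le m^2(2|\ttheta_j|)^{2-q}$. It follows that
$\alpha_T\le4m^2|\ttheta_j|^k\le4\rt^kW^{k+1}$, and so
$\rt^{-\sigma}\le CW^{k+1}$. \qed

\end{document}
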